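# Tight Convergence Rates for Selective Aggregation in Federated Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of FedSA-LoRA, in which clients train both LoRA factors and the server averages only $A$. Its existing analyses assume bounded gradients, bounded factors, and alignment between the factors and the gradients. We assume only smooth, lower-bounded losses and finite noise variance. With a constant learning rate, $m\ge2$ clients and $E\ge2$ local steps, the number of steps needed to reach an $\varepsilon$-stationary point is
$$\Theta\big((\sigma_1^2+\sigma^2/m)\,\varepsilon^{-8}+mE\,\varepsilon^{-6}\big)$$
for small $\varepsilon$. Here $\sigma^2$ is the total noise variance and $\sigma_1^2$ is the largest variance along one input direction. The bounds also match in the smoothness constant and the initial gap. Thus additional clients reduce the sample cost up to a saturation point, but increase the worst-case number of rounds linearly. We then show that deferring the local update of $A$ lowers the number of rounds from $\Theta(m\varepsilon^{-6})$ to $O(\varepsilon^{-4})$, with messages of the same size. Our analysis also gives an $O(1/\sqrt T)$ bound on the full gradient under part of the original assumptions.

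## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a weight matrix $W_0$ through a product $BA$ (Hu et al., 2022). Guo et al. (2025) proposed FedSA-LoRA for personalized federated learning (FL). In it, the clients share $A$ and each keeps its own $B_i$. Their main theorem states an $O(1/\sqrt T)$ bound on the clients' squared gradient norms after $T$ steps.

That theorem assumes that gradients and factors stay bounded, and that each factor captures a fixed fraction of every gradient. These are properties of the trajectory, which an analysis would ideally derive. The theorem also shows no effect of the number of clients. Moreover, its bound does not vanish at the learning rate chosen in its proof (Remark 1).

We analyze the same algorithm without assumptions on its trajectory. Our contributions are the following.

- **An upper bound.** FedSA-LoRA converges under arbitrary heterogeneity. We also derive bounds on the size of the factors and on the smallest singular value of $A$ (Theorem 1). The analysis gives $O(1/\sqrt T)$ bounds in weight space whose leading term improves with $m$ and does not involve $E$ (Corollary 1).
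- **A matching lower bound.** Every term of Theorem 1 is necessary, for every constant learning rate (Theorem 2). In particular, $\Omega(m\varepsilon^{-6})$ rounds are needed even with exact gradients.
- **A method with fewer rounds.** A small change to the local step removes the factor $m$ and improves $\varepsilon^{-6}$ to $\varepsilon^{-4}$ (Theorem 3).

## 2 Related Work

### 2.1 Federated Learning

Our analysis follows the virtual average of the local models, as in Stich (2019). Woodworth et al. (2020) and Glasgow et al. (2022) proved lower bounds for local SGD on heterogeneous convex problems. Pillutla et al. (2022) and Chen et al. (2023) analyzed nonconvex FL with shared and personal variables. They require global smoothness in the trained variables, which the product $BA$ destroys. We handle this with stopping times, a device used for generalized smoothness by Li et al. (2023).

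### 2.2 LoRA in Federated Learning

Xu et al. (2026) extended the analysis of Guo et al. to partial participation and to sharing either factor. They keep the boundedness and alignment assumptions, and obtain convergence to a neighborhood. For a single global adapter, Zhang et al. (2026) assume bounded factors, and Ma et al. (2026) assume smoothness of the factorized objective.

The closest work without such assumptions is centralized. Mu and Klabjan (2026) proved an $O(1/\log T)$ rate for LoRA gradient descent. Wang et al. (2026) improved this to $O(\varepsilon^{-4})$ steps by using the descent inequality to bound the growth of the factors, an idea we adopt. They also obtained $O(\varepsilon^{-8})$ for a normalized stochastic method with momentum. They showed that plain LoRA-SGD can have infinite expected gradient norm, so we state our main guarantee in probability. These two papers do not treat personal factors or local steps.

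## 3 Motivating Example

**Preliminary.** Client $i$ has loss $\mathcal L_i$ on $\mathbb R^{k\times d}$. Put $f_i(X)=\mathcal L_i(W_0+X)-\inf\mathcal L_i$ and $\operatorname{avg}_i=\frac1m\sum_{i=1}^m$. Matrix norms are Frobenius norms. For a tuple of matrices indexed by clients, $\|B\|^2=\operatorname{avg}_i\|B_i\|^2$.

FedSA-LoRA starts from $B_{i,0}=0$ and $A_{i,0}=A_0\in\mathbb R^{r\times d}$. If $A_0$ is random, we condition on it. Write $G_{i,t}=\nabla f_i(B_{i,t}A_{i,t})$, and let $\hat G_{i,t}=G_{i,t}+\xi_{i,t}$ be its stochastic estimate. A local step is
$$B_{i,t+1}=B_{i,t}-\eta\hat G_{i,t}A_{i,t}^\top,\qquad A_{i,t+1}=A_{i,t}-\eta B_{i,t}^\top\hat G_{i,t}.\tag{1}$$
After every $E$ steps, each $A_i$ is replaced by $\bar A=\operatorname{avg}_iA_i$.

The objective is $J(V)=\operatorname{avg}_if_i(B_iA)$, where $V=(B,A)$ and $\|V\|^2=\|B\|^2+\|A\|^2$. Its gradient in this norm is
$$\nabla J(V)=\Big(\big(\nabla f_i(B_iA)A^\top\big)_i,\ \operatorname{avg}_iB_i^\top\nabla f_i(B_iA)\Big).\tag{2}$$
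We evaluate it at $V_t=(B_t,\bar A_t)$, and call $V$ $\varepsilon$-stationary if $\|\nabla J(V)\|\le\varepsilon$.

To see why the factors need attention, consider a single client running gradient flow. Then $AA^\top-B^\top B$ is conserved (Du et al., 2018), so $A$ cannot degenerate. Averaging breaks this conservation. Let $Q_t=\operatorname{avg}_i\|A_{i,t}-\bar A_t\|^2$, and let $Q_n^-$ be the same quantity just before the $n$-th averaging. The following lemma is proved in Appendix A.1.

**Lemma 1.** *For every $t$,*
$$\bar A_t\bar A_t^\top\succeq A_0A_0^\top-\Big(\sum_{s<t}\|B_{s+1}-B_s\|^2+\sum_{n:\,nE\le t}Q_n^-+Q_t\Big)I.$$

Each round of disagreement can therefore erode the shared factor, and an analysis must control the accumulated effect.

**Remark 1.** Guo et al. assume $\|A_{i,t}\|\le C_A$ and $\|B_{i,t}\|\le C_B$. Their proof also uses $\|G_{i,t}A_{i,t}^\top\|^2\ge c_A\|G_{i,t}\|^2$ and $\|B_{i,t}^\top G_{i,t}\|^2\ge c_B\|G_{i,t}\|^2$. The last inequality fails at $B=0$ unless the gradient vanishes. Their constant $M$ must also satisfy $M\eta\ge G^2/2$, where $G$ is their gradient bound. At their learning rate $\eta=\sqrt{D/(MT)}$, their bound $\frac{2}{c_A+c_B}\sqrt{DM/T}$ is thus at least $G^2/(c_A+c_B)$.

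## 4 Our Method

### 4.1 Deferred Share-A Low-Rank Adaptation

Alongside FedSA-LoRA itself, we study *Deferred FedSA-LoRA*. During a round that starts at time $t_0$, each client holds $A_{i,t}=\bar A_{t_0}$ fixed and updates $B_i$ as in (1). It accumulates the increments $-\eta B_{i,t}^\top\hat G_{i,t}$ in a buffer. At the end of the round, the server adds the average buffer to $A$. For this method we define $V_t=(B_t,\bar A_t)$ with
$$\bar A_t=\bar A_{t_0}-\eta\sum_{s=t_0}^{t-1}\operatorname{avg}_iB_{i,s}^\top\hat G_{i,s}.$$
Holding shared variables fixed between communications is a known idea, found in minibatch SGD and in Mishchenko et al. (2023). Here it yields a provable separation from FedSA-LoRA.

### 4.2 Convergence Analysis

**Assumption 1.** Each $\mathcal L_i$ is bounded below and has an $L$-Lipschitz gradient, and $\operatorname{avg}_if_i(0)\le\Delta$.

**Assumption 2.** Conditionally on the past, the noises $\xi_{1,t},\dots,\xi_{m,t}$ are independent and have mean zero. They satisfy $\mathbb E\|\xi_{i,t}\|^2\le\sigma^2$ and $\mathbb E\|\xi_{i,t}v\|^2\le\sigma_1^2$ for every unit vector $v\in\mathbb R^d$, where $\sigma_1\le\sigma$.

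The last condition is no restriction, since one may take $\sigma_1=\sigma$. Isotropic noise has $\sigma_1^2=\sigma^2/d$. Define
$$\bar\sigma^2=\sigma_1^2+\frac{\sigma^2}{m},\qquad K=\frac{L\Delta^3}{\varepsilon^4},\qquad \mathcal T=\frac{\bar\sigma^2K^2}{L\Delta}+mEK^{3/2}=\frac{L\Delta^5\bar\sigma^2}{\varepsilon^8}+\frac{mEL^{3/2}\Delta^{9/2}}{\varepsilon^6}.$$
Below, $C$ and $c$ are positive absolute constants. In upper bounds, $T$ is a multiple of $E$. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and let $\varepsilon$ be small enough that $K\ge m^2$ and $\varepsilon\|A_0\|\le\Delta$. Run FedSA-LoRA for $T\ge T_*:=C\delta^{-6}\mathcal T$ steps with $\eta=64\Delta/(\delta\varepsilon^2T)$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|\nabla J(V_t)\|^2\le\varepsilon^2,$$
*and for all $t\le T$,*
$$\|V_t\|\le\frac{256\Delta}{\delta\varepsilon},\qquad \bar A_t\bar A_t^\top\succeq A_0A_0^\top-\frac{T_*}{T}\sqrt{\frac\Delta L}\,I.$$

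The next result returns to the weight-space gradients considered by Guo et al.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $A_0$ has rank $r$, and put $\chi_0=\|A_0\|^2/\lambda_{\min}(A_0A_0^\top)$. Let $\Pi_t$ be the orthogonal projector onto the row space of $\bar A_t$. For large $T$, there are a learning rate and a scalar rescaling of $A_0$ such that, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\operatorname{avg}_i\|\nabla f_i(B_{i,t}\bar A_t)\Pi_t\|^2=O_\delta\bigg(\chi_0\Big[\sqrt{\frac{L\Delta\bar\sigma^2}{T}}+L\Delta\Big(\frac{mE}{T}\Big)^{2/3}\Big]\bigg).$$

*(b) Suppose $f_i(0)\le\Delta$ for all $i$, and put $\rho=C_A^2+C_B^2+\sqrt{\Delta/L}$. Use the learning rate in Appendix A.3. If the run almost surely satisfies the two norm bounds and the $c_A$ inequality in Remark 1, then*
$$\frac1T\sum_{t<T}\operatorname{avg}_i\mathbb E\|G_{i,t}\|^2\le\frac{C\rho}{c_A}\bigg[\sqrt{\frac{L\Delta\bar\sigma^2}{T}}+L\Delta\Big(\frac ET\Big)^{2/3}+\Big(\frac{L\Delta\sigma\sqrt E}{T}\Big)^{2/3}\bigg].$$

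Part (b) proves the rate stated by Guo et al. without their gradient bound or their $c_B$ inequality. Its leading term shows a linear speedup for $m\le\sigma^2/\sigma_1^2$.

Part (a) assumes nothing about the trajectory, and its projector cannot be dropped. For $k=d>r$ and $f_i(X)=\frac12\|X-I\|^2$, every update of rank at most $r$ has squared gradient norm at least $d-r$.

**Theorem 2.** *Fix $L,\Delta>0$, $m\ge2$ and $A_0\ne0$. There is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $E\ge2$ and $\eta>0$, and let either $0<\sigma_1\le\sigma$ or $\sigma_1=\sigma=0$. For every $T\le c\mathcal T$, there is an instance satisfying Assumptions 1 and 2 on which FedSA-LoRA almost surely has*
$$\min_{t\le T}\|\nabla J(V_t)\|>\varepsilon.$$
*The dimensions are taken sufficiently large, with $A_0$ padded by zero columns. If $T\le c\,mEK^{3/2}$, the instance can be chosen with exact gradients.*

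At any fixed confidence level, Theorems 1 and 2 match in $\varepsilon,L,\Delta,\sigma_1,\sigma,m$ and $E$. The factor $m$ in the round count arises when a few clients carry most of the average gap $\Delta$. Their $B_i$ grow large, which amplifies the drift of their local copies of $A$. Deferring the update removes this effect.

**Theorem 3.** *For Deferred FedSA-LoRA, Theorem 1 holds with $K\ge1$ in place of $K\ge m^2$, and with*
$$T_*=C\delta^{-6}\Big(\frac{\bar\sigma^2K^2}{L\Delta}+EK\Big).$$

With $E\ge\bar\sigma^2K/(L\Delta)$, the deferred method needs $O_\delta(K)$ rounds. FedSA-LoRA needs $\Omega(mK^{3/2})$ rounds for every $E\ge2$.

## 5 Conclusion

We have determined the complexity of FedSA-LoRA without assumptions on its trajectory. Sharing $A$ gives a linear speedup in samples up to $\sigma^2/\sigma_1^2$ clients. Updating $A$ locally costs $\Theta(m\varepsilon^{-6})$ rounds, while $O(\varepsilon^{-4})$ rounds suffice if the update is deferred. Our lower bound concerns constant learning rates, and we have not optimized the dependence on $\delta$.

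## A Appendix

### A.1 Proof of Lemma 1

Let $\dot A_i,\dot B_i$ be the increments in (1). Since $\dot A_iA_i^\top=B_i^\top\dot B_i$, a local step changes $\operatorname{avg}_i(A_iA_i^\top-B_i^\top B_i)$ by
$$\operatorname{avg}_i(\dot A_i\dot A_i^\top-\dot B_i^\top\dot B_i)\succeq-\|\dot B\|^2I.$$
The $n$-th averaging subtracts $\operatorname{avg}_i(A_i-\bar A)(A_i-\bar A)^\top\preceq Q_n^-I$. Likewise, $\bar A_t\bar A_t^\top\succeq\operatorname{avg}_iA_{i,t}A_{i,t}^\top-Q_tI$. Sum these relations and use $B_0=0$ and $B_i^\top B_i\succeq0$. ∎

### A.2 Proof of Theorem 1

The averaged iterate satisfies $V_{t+1}=V_t-\eta(p_t+n_t)$, where
$$p_t=\big((G_{i,t}A_{i,t}^\top)_i,\ \operatorname{avg}_iB_{i,t}^\top G_{i,t}\big)$$
and $n_t$ is the same expression with $\xi$ in place of $G$.

Given $\rho>0$ and $\mu\ge1$, let $I_t$ be the indicator that, for all $s\le t$ and all $i$,
$$\|V_s\|^2\le\rho,\qquad\|A_{i,s}\|^2\le4\rho,\qquad\|B_{i,s}\|^2\le\mu\rho.$$
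For round $n$, starting at time $t_0$, put
$$P_n=\max_{1\le j\le E}\operatorname{avg}_i\Big\|\eta\sum_{s=t_0}^{t_0+j-1}I_sB_{i,s}^\top\hat G_{i,s}\Big\|^2.$$
A variance is at most the corresponding second moment. Hence, if step $t$ lies in round $n$ and $I_t=1$, then $P_n$ bounds the dispersion $\operatorname{avg}_i\|A_i-\bar A\|^2$ both before and after that local step.

**Lemma 2.** *Suppose $L\rho^2\ge\Delta$ and $f_i(0)\le\mu\Delta$ for all $i$. Put $h=\eta L\rho$ and assume*
$$\max\Big\{h\mu E,\ h^3\mu^2E^2T,\ \frac{h^2T\bar\sigma^2}{L\Delta},\ \frac{h^3\mu ET\sigma^2}{L\Delta}\Big\}\le\frac1{400}.\tag{3}$$
*Then*
$$S:=\sum_{t<T}\mathbb E\big[I_t(\|\nabla J(V_t)\|^2+\|p_t\|^2)\big]\le\frac{16\Delta}{\eta},\qquad\mathbb EP_n\le16\eta^2\rho E(4E\mu L\Delta+\sigma^2).$$

*Proof.* We repeatedly use $\|\nabla f_i\|^2\le2Lf_i$, which holds because $f_i$ is nonnegative and $L$-smooth.

**Smoothness up to the exit time.** Let $\|V\|^2\le\rho$ and $\bar G_i=\nabla f_i(B_iA)$. Then
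$$\|\bar G\|\le\sqrt{2L\Delta}+L\rho/2\le2L\rho.$$
Expression (2) is bilinear in $(\bar G,V)$ and has norm at most $\|\bar G\|\|V\|$. The map $V\mapsto(B_iA)_i$ is $\sqrt\rho$-Lipschitz on the ball $\|V\|^2\le\rho$. So $\nabla J$ is $3L\rho$-Lipschitz there, and $\|\nabla J\|^2\le2L\rho J$. It follows that, for every $V'$,
$$\mathbf 1\{\|V'\|^2\le\rho\}\,J(V')\le J(V)+\langle\nabla J(V),V'-V\rangle+\tfrac{3L\rho}2\|V'-V\|^2.\tag{4}$$
For $V'$ inside the ball, this is smoothness. For $V'$ outside, it holds because the right side is at least $J(V)-\|\nabla J(V)\|^2/(6L\rho)\ge0$. Inequality (4) is the reason second moments of the noise suffice.

**One step.** Suppose $I_t=1$, and evaluate $\bar G$ at $V_t$. Then
$$\|G-\bar G\|^2\le\mu L^2\rho Q_t,\qquad\|\bar G_i\|^2\le\big(\sqrt{2L\mu\Delta}+L\sqrt\mu\rho\big)^2\le6\mu L^2\rho^2.$$
The $B_i$-component of $p_t-\nabla J(V_t)$ is $(G_i-\bar G_i)A_i^\top+\bar G_i(A_i-\bar A)^\top$. Its $A$-component is $\operatorname{avg}_iB_i^\top(G_i-\bar G_i)$. Therefore
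$$\|p_t-\nabla J(V_t)\|^2\le(8+12+1)\mu L^2\rho^2Q_t.$$
By Assumption 2, $n_t$ has conditional mean zero and conditional second moment at most $4\rho\sigma_1^2+\rho\sigma^2/m\le4\rho\bar\sigma^2$.

Apply (4), the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and $h\le1/6$. With $J_t=J(V_t)$, we get
$$\mathbb E[I_{t+1}J_{t+1}]+\frac\eta4\mathbb E\big[I_t(\|\nabla J(V_t)\|^2+\|p_t\|^2)\big]\le\mathbb E[I_tJ_t]+11\eta\mu L^2\rho^2\,\mathbb E[I_tQ_t]+\frac{6h^2\bar\sigma^2}{L}.\tag{5}$$

**Drift.** Put $J^*=\max_{t\le T}\mathbb E[I_tJ_t]$. The indicators make both $J^*$ and $\mathbb EP_n$ finite. When $I_t=1$, we have $\|G_t\|^2\le4LJ_t+2\mu L^2\rho Q_t$. Use Cauchy–Schwarz for the gradient part of $P_n$ and Doob's $L^2$ inequality for the noise part:
$$\mathbb EP_n\le8\eta^2E^2\mu\rho LJ^*+4(h\mu E)^2\,\mathbb EP_n+8\eta^2E\rho\sigma^2.$$
By (3), $\mathbb EP_n\le16\eta^2\rho E(E\mu LJ^*+\sigma^2)$.

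Insert this into (5) and sum over time. Both $J^*$ and $\eta S/4$ are then at most
$$\Delta+176h^3\mu^2E^2TJ^*+\frac{176h^3\mu ET\sigma^2+6h^2T\bar\sigma^2}{L}\le2\Delta+\frac{J^*}2.$$
Hence $J^*\le4\Delta$, and both claims follow. ∎

To prove the theorem, take $\mu=m$ and $\rho=2^{16}\Delta^2/(\delta\varepsilon)^2$. Then $M:=hT=2^{22}K/\delta^3$. For large $C$, the first three conditions in (3) follow from $T\ge T_*$. The fourth quantity is at most $hm^2E$ times the third, because $\sigma^2\le m\bar\sigma^2$. Also $hm^2E\le M\sqrt K\,mE/T\le1$. So Lemma 2 applies.

We now use Markov's inequality three times.

1. By the choice of $\eta$, with probability at least $1-\delta/4$ we have $\frac1T\sum_{t<T}I_t\|\nabla J(V_t)\|^2\le\varepsilon^2$.

2. Let $Y=\max_{t\le T}\|\eta\sum_{s<t}I_s(p_s+n_s)\|^2$. Cauchy–Schwarz, Doob's inequality and (3) give
$$\mathbb EY\le32\eta T\Delta+32\eta^2T\rho\bar\sigma^2\le\frac{\delta\rho}{32}+\frac{\Delta}{L\rho}\le\frac{\delta\rho}{16}.$$
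So $Y\le\rho/4$ with probability at least $1-\delta/4$.

3. Let $Z=\sum_{t<T}I_t\|B_{t+1}-B_t\|^2+\sum_nP_n$. The first sum has expectation at most $16\eta\Delta+4\eta^2T\rho\bar\sigma^2$. Since $\bar\sigma^2\le2\sigma^2$,
$$\mathbb EZ\le\frac{\Delta}{L\rho T}\Big(16M+\frac{24M^2\sigma^2}{L\Delta}+64M^2mE\Big)=O\Big(\delta^{-4}\frac{\mathcal T}{T}\sqrt{\frac\Delta L}\Big).$$
The last step uses $\Delta/(L\rho)=2^{-16}\delta^2\sqrt{\Delta/(LK)}$ and $\sigma^2/\sqrt K\le\bar\sigma^2$. For large $C$, we get $Z\le(T_*/T)\sqrt{\Delta/L}$ with probability at least $1-\delta/4$.

On the intersection of these events, we show by induction that $I_t=1$ for all $t\le T$. This holds at $t=0$, where $\|V_0\|^2\le\rho/4$.

If $I_t=1$, then $\|V_{t+1}\|\le\|V_0\|+\sqrt Y\le\sqrt\rho$. This also gives $\|B_{i,t+1}\|^2\le m\rho$. Further,
$$\|A_{i,t+1}-\bar A_{t+1}\|^2\le mQ_{t+1}\le mZ\le\sqrt{K\Delta/L}=\Delta^2/\varepsilon^2\le\rho.$$
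Thus $\|A_{i,t+1}\|^2\le4\rho$ and $I_{t+1}=1$.

The gradient bound and the norm bound follow. The matrix bound follows from Lemma 1, whose error term is at most $Z$. ∎

### A.3 Proof of Corollary 1

(a) Choose $\varepsilon$ so that $T=T_*$, and rescale $A_0$ to have norm $\Delta/\varepsilon$. For large $T$, we have $K\ge\max\{m^2,4\chi_0^2\}$, so
$$\lambda_{\min}(A_0A_0^\top)=\frac{\Delta^2}{\chi_0\varepsilon^2}=\frac{\sqrt{K\Delta/L}}{\chi_0}\ge2\sqrt{\Delta/L}.$$
Theorem 1 now gives $\bar A_t^\top\bar A_t\succeq\frac{\Delta^2}{2\chi_0\varepsilon^2}\Pi_t$. By (2), the average in question is at most $2\chi_0\varepsilon^4/\Delta^2=2\chi_0L\Delta/K$. Finally, $T=T_*$ implies
$$1/K=O_\delta\big(\sqrt{\bar\sigma^2/(L\Delta T)}+(mE/T)^{2/3}\big).$$

(b) Take $\mu=1$, let $h$ be the largest value allowed by (3), and set $\eta=h/(L\rho)$. The hypotheses give $I_t\equiv1$ and $\|p_t\|^2\ge c_A\|G_t\|^2$. By Lemma 2, the average is at most $16\rho L\Delta/(c_AhT)$. Substitute $h$ and use $E\le T$. ∎

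### A.4 Proof of Theorem 2

#### A.4.1 Normalization

Measure losses in units of $\Delta$ and factors in units of $\Delta/\varepsilon$. This preserves the algorithm, with a rescaled learning rate, and it preserves $\mathcal T$. We may thus assume $\Delta=\varepsilon=1$, so that
$$L=K,\qquad\mathcal T=L\sigma_1^2+L\sigma^2/m+mEL^{3/2}.$$
It suffices to build $2L$-smooth instances whose average gap is at most an absolute constant $C_1$. Indeed, we can apply the construction to the original parameters $(L/2,\Delta/C_1)$, which changes only $c$.

Let $\alpha$ be the top singular value of the normalized $A_0$, with left and right unit singular vectors $u$ and $v$. As the original $\varepsilon$ tends to zero, $\alpha=\Theta(\varepsilon)$ and $L=\Theta(\varepsilon^{-4})$. So we may assume that $L$ exceeds any given absolute constant, and that
$$L^{-1/3}\le\alpha\le1/10,\qquad m\le\sqrt L.$$

Define
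$$F_0(x)=\frac{2}{\sqrt{\min\{x_++\alpha^2,\,1\}}},\qquad\phi(x)=-\int_0^xF_0.$$
Then $\phi$ is $L$-smooth, $2\le F_0\le2L^{1/3}$, and $F_0=2$ on $[1,\infty)$. Also $\phi(x)\ge-2-2x$ for $x\ge0$. If $a\ge\alpha$ and $b\ge0$, then $ab+\alpha^2\le\frac32(a^2+b^2)$, so
$$F_0(ab)^2(a^2+b^2)\ge8/3>1.\tag{6}$$
In every instance below, $\|\nabla J(V_t)\|^2$ will have this form.

Let $c'=3c\le1$. If $T\le c\mathcal T$, then one of the following cases holds, and we use the first that applies.

1. $\eta\ge2/L$.
2. $\eta<2/L$ and $\eta T\le1$.
3. $1/T<\eta<2/L$ and $T\le c'mEL^{3/2}$.
4. $\eta<2/L$ and $T\le L\sigma_1^2$.
5. $\eta<2/L$ and $mE\le T\le L\sigma^2/m$.

Here we used $c'L^{3/2}\ge1$. Cases 1–3 use exact gradients. Let $o_0,o_1,\dots$ be orthonormal vectors in $\mathbb R^k$.

#### A.4.2 Cases 1, 2, 4 and 5

These cases adapt two devices of Drori and Shamir (2020): plateaus in fresh directions, and interpolation that is bounded below. We prove the form of the latter that we need, using a convex envelope as in Azagra et al. (2018).

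**Lemma 3.** *Let $f$ be $\Lambda$-smooth, and suppose $f-\|\nabla f\|^2/(2\Lambda)\ge-C_1$ on a finite set $\mathcal S$. Then some $\Lambda$-smooth $\tilde f\ge-C_1$ has the same values and gradients as $f$ on $\mathcal S$.*

*Proof.* For $s\in\mathcal S$, let $q_s(x)=f(s)+\langle\nabla f(s),x-s\rangle+\frac\Lambda2\|x-s\|^2$. Then $q_s\ge\max\{f,-C_1\}$. Let $g$ be the convex envelope of $\min_sq_s+\frac\Lambda2\|\cdot\|^2$, and put $\tilde f=g-\frac\Lambda2\|\cdot\|^2$.

Since $\max\{f,-C_1\}+\frac\Lambda2\|\cdot\|^2$ is convex, we have $\max\{f,-C_1\}\le\tilde f\le q_s$. This gives the lower bound and the agreement on $\mathcal S$.

The conjugate of $g$ is a maximum of $\frac1{2\Lambda}$-strongly convex functions. So $g$ is convex and $2\Lambda$-smooth, which makes $\tilde f$ $\Lambda$-smooth. ∎

Starting from $a_0=\alpha$ and $b_0=0$, define
$$x_t=a_tb_t,\qquad a_{t+1}=a_t+\eta F_0(x_t)b_t,\qquad b_{t+1}=b_t+\eta F_0(x_t)a_t.$$
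Both $a_t$ and $b_t$ are nondecreasing, and $\lambda_t:=x_{t+1}-x_t>0$.

Let $\Psi_\theta$ be the $C^1$ step that is zero on $(-\infty,0]$, has second derivative $L$ on $(0,\theta/2)$ and $-L$ on $(\theta/2,\theta)$, and equals $L\theta^2/4$ on $[\theta,\infty)$. Give every client the $2L$-smooth loss
$$f(X)=\phi(x)+\sum_{s<T}\Psi_{\lambda_s}(x-x_s),\qquad x=o_0^\top Xv.$$
By induction, the iterates are $B_{i,t}=b_to_0u^\top$ and $A_{i,t}=A_0+(a_t-\alpha)uv^\top$, and the gradient is $-F_0(x_t)o_0v^\top$. So (6) applies at all times.

Along the run, $\|\nabla f\|^2/(4L)\le1$. By Lemma 3, it remains to bound the loss from below by an absolute constant at the local and averaged iterates. The loss at time $t$ is at least
$$-2-\sum_{s<t}\big(2\lambda_s-L\lambda_s^2/4\big).\tag{7}$$
Call the $s$-th summand the cost of step $s$. Steps with $x_{s+1}\le1$ cost at most $2$ in total. The step that crosses $1$ costs at most $4/L$. Only steps with $x_s\ge1$ remain.

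**Case 1.** For these steps, $\lambda_s\ge2\eta(a_s^2+b_s^2)\ge8/L$. Their costs are nonpositive.

In the other cases $\eta F_0\le1$. Since $a_{s+1}-b_{s+1}=(1-\eta F_0(x_s))(a_s-b_s)$, we have $0\le a_s-b_s\le\alpha$. For $x_s\ge1$, this gives
$$\lambda_s\le6\eta a_s^2\le8\eta b_s^2.\tag{8}$$

**Case 2.** From $a_s\le b_s+\alpha$ we get $a_s^2\le2x_s+\alpha^2$. Hence $F_0(x_s)a_s\le3+2a_s\le4+2b_s$. It follows that $b_T+2\le2e^{2\eta T}\le2e^2$. So $x_T=O(1)$, and (7) is bounded below.

**Case 4.** Use $\xi_{i,s}=\pm\sigma_1o_{s+1}v^\top$ with independent fair signs. Add to the loss
$$\sum_{s<T}\Psi_{\theta_s}(|o_{s+1}^\top Xv|),\qquad\theta_s=\eta\sigma_1a_s^2.$$
The new terms use separate coordinates, so the loss is still $2L$-smooth.

The noise at step $s$ leaves $A$ unchanged, since $o_{s+1}^\top B_{i,s}=0$. The corresponding coordinate is zero up to time $s$. At every later time $t$, it has magnitude $\eta\sigma_1a_sa_t\ge\theta_s$. Thus the new terms have zero gradient along the run, and $a_t$, $b_t$ and $\|\nabla J(V_t)\|$ are unchanged.

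By (8), each remaining step now costs at most
$$2\lambda_s-L\sigma_1^2\lambda_s^2/144\le144/(L\sigma_1^2).$$
The total is at most $144$.

**Case 5.** Choose mutually orthogonal subspaces $\mathcal H_{i,s}\subset\mathbb R^d$ that are orthogonal to the rows of $A_0$ and have dimension at least $\sigma^2/\sigma_1^2$. Use $\xi_{i,s}=\sigma o_0w^\top$, where $w$ is drawn independently and uniformly from the signed vectors of an orthonormal basis of $\mathcal H_{i,s}$. Assumption 2 holds. Add to the loss
$$\sum_{i\le m,\ s<T}\Psi_{\theta_s}\big(\|\operatorname{proj}_{\mathcal H_{i,s}}X^\top o_0\|\big),\qquad\theta_s=\eta\sigma b_s^2/m.$$
Each term is $L$-smooth, because $|\Psi_\theta''|\le L$ and $0\le\Psi_\theta'(z)\le Lz$ for $z\ge0$. The terms use separate coordinates.

This noise leaves $B$ unchanged, since $A_{i,s}w=0$. The argument of term $(i,s)$ is zero up to time $s$. At times $t>s$ before averaging, it is $\eta\sigma b_sb_t$ on client $i$ and zero on the other clients. After averaging, and at $V_t$, it is $\eta\sigma b_sb_t/m\ge\theta_s$. So the new terms again have zero gradient along the run.

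A step of a completed round contributes $m$ plateaus to each client's loss, and a step of the current round contributes at least one. By (8), $\theta_s\ge\sigma\lambda_s/(8m)$. These steps therefore cost at most $256m/(L\sigma^2)$ and $256m^2/(L\sigma^2)$, respectively. Since $mE\le T\le L\sigma^2/m$, the total is at most $512$.

#### A.4.3 Case 3

We build a barrier that contributes nothing to $\nabla J$ at the averaged iterates, but pushes the clients back once their copies of $A$ drift apart.

**Parameters.** We choose a number $j$ of active clients and a block length $H$.

- If $E\eta\le4/L$, let $H=E$, and let $j$ be the least integer in $[2,m]$ with $(m/j)E\eta\le4/L$.
- Otherwise, let $j=m$ and $H=\lfloor4/(L\eta)\rfloor\in[2,E)$.

Put $\kappa=m/j$ and $\omega=\kappa\eta H\le4/L$. If $H=E$ and $j=2$, then $\omega>mE/(2T)\ge1/(2c'L^{3/2})$. In all other cases $\omega\ge2/L$. We always have $(\kappa-1)\eta E\le\omega$. Set
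$$\ell=L/4000,\qquad\gamma=\omega\ell\le10^{-3},\qquad\theta=360/(\gamma\ell).$$
Then $\ell\theta\ge2$. Also $\ell\theta^2=O(c'^2+1/L)$, so $\ell\theta^2\le1/4$ for small $c'$ and large $L$. In particular, $\theta=O(L^{-1/2})$. All implied constants are absolute and independent of $c'$.

**Losses.** Let $\psi(s)=1+\cos s$ on $[-\pi,\pi]$, and zero elsewhere. Let $\chi(s)=\sin s$ on $[-\pi/2,\pi/2]$, extended by the constants $\pm1$. Let $\tilde\phi=\phi$ on $(-\infty,3]$, with slope rising linearly to zero on $[3,4]$ and remaining zero afterwards. Define
$$g(x,z)=\tilde\phi(x)-\ell\theta^2\,\psi\Big(\frac{x-2}\theta\Big)\chi\Big(\frac z\theta\Big).$$
This function is $2L$-smooth, and $g(0,0)-\inf g\le10$.

Choose unit vectors $w_1,\dots,w_j$ that are orthogonal to the rows of $A_0$ and sum to zero. Client $i\le j$ has loss
$$\kappa\,g\big(o_0^\top Xv/\sqrt\kappa,\ o_0^\top Xw_i/\sqrt\kappa\big),$$
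and the other clients have zero loss. All losses are $2L$-smooth, and the average gap is at most $10$.

**Dynamics.** By symmetry, the active clients have
$$B_i=\sqrt\kappa\,b\,o_0u^\top,\qquad A_i=A_0+u\big((a-\alpha)v+yw_i\big)^\top$$
with common scalars $a,b,y$. The average over all clients is $\bar A=A_0+(\bar a-\alpha)uv^\top$. Put
$$x=ab,\qquad\bar x=\bar ab,\qquad z=by,\qquad F=-\partial_xg(x,z),\qquad U=-\partial_zg(x,z)\ge0.$$
A local step is
$$a^+=a+\kappa\eta bF,\qquad\bar a^+=\bar a+\eta bF,\qquad y^+=y+\kappa\eta bU,\qquad b^+=b+\eta(aF+yU).$$
Averaging resets $(a,y)$ to $(\bar a,0)$.

Since $\sum_iw_i=0$, we have $\|\nabla J(V_t)\|^2=F_0(\bar x)^2(\bar a^2+b^2)$ whenever $\bar x\le3$. By (6), it suffices to show that $\bar a\ge\alpha$, $b\ge0$ and $\bar x\le3$ up to time $T$.

We also track $D=\bar a^2-b^2$. With $q=\eta F(a-\bar a)+\eta Uy$, direct expansion gives $D^+=(1-\eta^2F^2)D-q(2b^+-q)$. Thus
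$$|D^+|\le|D|+5|q|\qquad\text{if }\eta|F|\le1,\ |q|\le1,\ |b^+|\le2.\tag{9}$$
The estimates below ensure these three conditions.

**First phase.** Let $t_1$ be the first time with $\bar x\ge3/2$. We show by induction that, up to $t_1$, we have $y=0$ and $|D|\le1/50$, and that $\bar a$ and $b$ are nondecreasing.

Before $t_1$, these properties give $\bar a,b\le1.3$. All earlier steps have $0<F\le2L^{1/3}$, so $0\le a-\bar a\le16L^{-2/3}$. Hence $x\le7/4$, which lies to the left of the barrier. The next step therefore has $U=0$ and $F=F_0(x)$.

Each step multiplies $\bar a+b$ by at least $1+\eta F$. This sum starts at $\alpha$ and stays below $3$, so $\sum\eta F=O(\log L)$. By (9),
$$|D|\le\alpha^2+O(L^{-2/3}\log L)\le1/50,$$
which closes the induction.

If $t_1$ does not occur by time $T$, we are done. Otherwise $\bar x=3/2+O(L^{-2/3})$ at $t_1$. If $\kappa>1$, the variables move by $O(L^{-2/3})$ per round in this phase, so the earlier steps of the round containing $t_1$ have $F=2$.

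**Second phase.** For $t_1\le t\le T$, we prove by induction that
$$\bar a,b>0,\qquad3/2\le\bar x\le2+1.2\theta,\qquad|D|\le1/10.\tag{10}$$
While (10) holds, $\bar a,b\in[1.15,1.6]$. The update rules then give, step by step,
$$|F|\le2+\ell\theta\le2\ell\theta,\qquad U\le2\ell\theta,\qquad|a-\bar a|\le4\gamma\theta,\qquad|x-\bar x|\le8\gamma\theta,$$
together with $x\in[1,3]$ and $a,\bar a^+,b^+\in[1,2]$.

The variable $y$ increases only while $z<\pi\theta/2$, and by at most $4\gamma\theta$ per step. So $0\le y\le2\theta$ and $Uy\le1$. Consequently
$$\bar x^+-\bar x=\eta\big[(b^+b+\bar aa)F+\bar aUy\big],\qquad b^+b+\bar aa\in[2,8],\qquad\bar aUy\in[0,2].\tag{11}$$
In particular, $|\bar x^+-\bar x|\le17\eta\ell\theta$.

*Lower bound on $\bar x$.* By (11), $\bar x$ can decrease only if $F<0$, which requires $x>2$. After such a step, $\bar x\ge2-25\gamma\theta>3/2$.

*Upper bound on $\bar x$.* Split each round into blocks with lengths in $[H,2H)$. Within a block, $\bar x$ moves by at most $34\gamma\theta<0.1\theta$. It therefore suffices to show that a block starting with $\bar x\in(2+\theta,2+1.1\theta]$ ends with a smaller $\bar x$.

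Let such a block have length $n$. Throughout it, $(x-2)/\theta\in[\pi/6,\pi/2]$. Hence $\psi\ge1$, $\psi'\le-1/2$ and $F\le2$.

While $y\le\theta/2$, we have $z\le\theta$ and $U\ge\ell\theta/2$, so $y$ grows by at least $\kappa\eta\ell\theta/2$ per step. Also, $y$ never decreases within a round. After $\lfloor n/2\rfloor\ge H/3$ steps, we therefore have $y\ge\gamma\theta/6$. For the rest of the block, $\chi(z/\theta)\ge\gamma/12$, and so
$$F\le2-\gamma\ell\theta/24=-13.$$
By (11), each of the first $\lfloor n/2\rfloor$ steps raises $\bar x$ by at most $18\eta$. Each remaining step lowers it by at least $24\eta$. The net change is negative.

*Bound on $D$.* If $H=E$, then $y\le4\kappa\eta E\ell\theta=1440/\ell$. If $H<E$, then $\omega\ge2/L$, so $y\le2\theta=O(1/L)$. In both cases $y=O(1/L)$, and therefore $|F|\le2+\ell z=O(1)$. Within one round,
$$\sum\eta|F||a-\bar a|=O\big((\kappa-1)\eta^2E^2\big)=O(L^{-2}),\qquad\sum\eta Uy\le\sum y(y^+-y)=O(L^{-2}).$$
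There are at most $c'mL^{3/2}+1\le c'L^2+1$ rounds. By (9), for small $c'$ and large $L$,
$$|D|\le1/50+O(c'+L^{-2})\le1/10.$$

This proves (10), and with it the theorem. ∎

### A.5 Proof of Theorem 3

Keep $\rho$, $h$, $M$, $p_t$, $n_t$ and $S$ from Appendix A.2. Now let $I_t$ indicate only that $\|V_s\|^2\le\rho$ for all $s\le t$. The recursion $V_{t+1}=V_t-\eta(p_t+n_t)$ still holds.

In a round starting at $t_0$, every client has $A_{i,t}=\bar A_{t_0}$, so $Q_t=\|\bar A_t-\bar A_{t_0}\|^2$. When $I_t=1$,
$$\|A_{i,t}\|^2\le\rho,\qquad\|G-\bar G\|^2\le L^2\rho Q_t,\qquad\|\bar G\|\le2L\rho.$$
The decomposition in the proof of Lemma 2 gives $\|p_t-\nabla J(V_t)\|^2\le11L^2\rho^2Q_t$. Thus (5) holds with $\mu=1$.

The difference $\bar A_t-\bar A_{t_0}$ is the $A$-component of $-\eta\sum_{s=t_0}^{t-1}(p_s+n_s)$. Cauchy–Schwarz and the orthogonality of martingale increments give
$$\sum_{t<T}\mathbb E[I_tQ_t]\le2\eta^2E^2S+2\eta^2ET\rho\sigma^2/m.$$
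Summing (5) yields
$$\frac{\eta S}4\le\Delta+22(hE)^2\eta S+(22hE+6)\frac{h^2T\bar\sigma^2}{L}.$$
For $T\ge T_*$, both $hE$ and $h^2T\bar\sigma^2/(L\Delta)$ are at most $1/400$. Hence $\eta S\le16\Delta$. The first two Markov bounds in Appendix A.2, and the induction on $\|V_t\|$, now give the gradient bound and the norm bound.

For the matrix bound, put $\Gamma=\bar A_t-\bar A_{t_0}$ for $t_0\le t\le t_0+E$. Then
$$\Gamma\bar A_{t_0}^\top=\sum_{s=t_0}^{t-1}\operatorname{avg}_iB_{i,s}^\top(B_{i,s+1}-B_{i,s}).$$
Expand as in Appendix A.1, discard $\Gamma\Gamma^\top\succeq0$, and sum over rounds to obtain
$$\bar A_t\bar A_t^\top\succeq A_0A_0^\top-\sum_{s<t}\|B_{s+1}-B_s\|^2I.$$
Finally,
$$\mathbb E\sum_{t<T}I_t\|B_{t+1}-B_t\|^2\le\frac{\Delta}{L\rho T}\Big(16M+\frac{4M^2\bar\sigma^2}{L\Delta}\Big)\le\frac\delta4\cdot\frac{T_*}T\sqrt{\frac\Delta L}$$
for large $C$. A third application of Markov's inequality completes the proof. ∎
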